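# Universality of Manifold Regularization: Approximating Every Kernel Machine with Two Parameters under a Generic Marginal

Claude

*Autonomous unpublished manuscript*

## Abstract

Manifold regularization has two parameters, which weight an ambient kernel norm and an intrinsic gradient penalty. We determine how large the resulting family of algorithms can be. Fix a Gaussian kernel of any bandwidth and a closed connected manifold of dimension at least two, and allow an unpenalized offset. For a Baire-generic marginal distribution, varying the two parameters alone approximates the feature-space distance of *every* kernel, in probability. The predictions of every kernel least squares machine are then limits of Laplacian RLS. No marginal with a continuous positive density has this full property. However, any finite list of Mercer kernels can be approximated with one smooth positive density or, on a finite data set, with a nearest neighbor graph on suitably placed unlabeled points.

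We also give a quantitative counterpart. For fixed inputs and Gaussian noise of variance $\sigma^2$, with $l$ labeled and $u\ge l$ unlabeled examples and $l$ large, the worst-case cost of choosing the two parameters is of exact order $\sigma^2\min\{l,\log u\}$ in total squared error. For one parameter the cost is known to be $O(\sigma^2)$.

## 1. Introduction

In this paper we study the range of the framework of Belkin, Niyogi and Sindhwani (2006), hereafter BNS. Their algorithms minimize an empirical loss plus $\gamma_A\|f\|_K^2+\gamma_I\|f\|_I^2$. The first norm comes from an ambient kernel and the second from the marginal distribution. BNS identify several methods as special or limiting cases, including RLS, SVM, graph regularization and label propagation. They leave the choice of $(\gamma_A,\gamma_I)$ as an open problem.

We ask which other methods are limits of this family, and what the answer implies for choosing the parameters. Earlier work is discussed in Section 4.3. The closest results are those of Camar-Eddine and Seppecher (2002) on limits of gradient energies and of Bellec and Yang (2020) on tuning a single penalty.

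Our constructions apply to a class of smooth translation-invariant kernels that includes the Gaussians. The main points are as follows.

1. On a closed connected manifold of dimension at least two, a Baire-generic marginal is *universal*: every kernel machine with an offset is a limit, in probability, of the two-parameter family. The ambient kernel, the manifold and the marginal all stay fixed.

2. The algorithm based on a nearest neighbor graph has a finite version of this property. Any finite data set on the manifold can be extended by unlabeled points so that the family approximates, on the original data, each kernel in a prescribed finite list.

3. Unlabeled examples can make model selection harder. In fixed-design Gaussian regression with $u\ge l$ and $l$ large, the worst-case cost of tuning is of order $\sigma^2\min\{l,\log u\}$. The lower bound holds for points on a line, a Gaussian kernel and binary edge weights.

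### 1.1 The Significance of Universality

A method with two parameters is usually regarded as too rigid to fit an arbitrary target. Its performance at the best parameter values is therefore taken as evidence that its assumptions suit the data. The familiar example is the two moons data set, where one label per class and well-chosen parameters recover both classes.

Under a universal marginal, one label per class and well-chosen parameters recover *every* measurable partition into two classes of positive mass, to any accuracy. All the information about the target can be carried by $(\gamma_A,\gamma_I)$. Thus no rule for choosing the parameters can compete with the best choice for all marginals. A general theory of model selection for this framework must restrict the marginal, the parameter range or the number of unlabeled examples.

### 1.2 Outline of the Paper

Section 2 states the results. Section 3 proves universality for a known marginal and then for graphs. Section 4 proves the bounds on model selection and discusses related work. Section 5 lists open questions.

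## 2. The Framework and Main Results

### 2.1 Background

Let $\mathcal M\subset\mathbb R^D$ be a compact connected $C^\infty$ submanifold without boundary, with $\dim\mathcal M\ge2$. We call a kernel *admissible* if

$$K(x,x')=\int_{\mathbb R^D} e^{i\theta\cdot(x-x')}\rho(\theta)\,d\theta ,$$

where $\rho\ge0$ is even, has finite moments of all orders, and is bounded below by a positive constant near the origin. Every Gaussian kernel is admissible.

For $\gamma=(\gamma_A,\gamma_I)\in(0,\infty)^2$ and an intrinsic penalty $E$, manifold regularization solves

$$\min_{f\in\mathcal H_K,\ b\in\mathbb R}\ \frac1l\sum_{i=1}^lV(y_i,f(x_i)+b)+\Omega(f),\qquad \Omega(f)=\gamma_A\|f\|_K^2+\gamma_IE(f).\tag{1}$$

We include the offset $b$ throughout, as BNS do for the Laplacian SVM. With squared loss, (1) is called LapRLS.

The penalty $\Omega$ is the squared norm of a new RKHS (Sindhwani et al., 2005). The distance in its feature space is

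$$d(x,x')=\sup\{f(x)-f(x'):\Omega(f)\le1\}.\tag{2}$$

We compare this with $d_\Phi(x,x')=\|\Phi(x)-\Phi(x')\|$, where $\Phi:\mathcal M\to\ell^2$ is an arbitrary feature map. Every Mercer kernel, with its regularization constant absorbed, comes from a continuous $\Phi$.

A kernel machine with an offset depends only on its feature-space distance. For squared loss the prediction at $x$ is

$$\bar y+g_x^T(G+lI)^{-1}(y-\bar y\mathbf 1).\tag{3}$$

Here the features are centered at the mean of the labeled features, $G$ is the labeled Gram matrix, and $g_x$ holds the inner products with the feature of $x$. Both $G$ and $g_x$ are linear in the squared distances among $x_1,\dots,x_l,x$. Convergence of distances therefore implies convergence of predictions.

### 2.2 Marginal Known

For a probability measure $P$ on $\mathcal M$, take $E(f)=\int\|\nabla_{\mathcal M}f\|^2dP$ and write $d_{P,\gamma}$ for the distance (2). Put

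$$\operatorname{err}_P(\gamma,\Phi)=\iint\min\{1,|d_{P,\gamma}-d_\Phi|\}\,dP\,dP .$$

We call $P$ *universal* if $\inf_\gamma\operatorname{err}_P(\gamma,\Phi)=0$ for every Borel map $\Phi:\mathcal M\to\ell^2$. Probability measures carry the weak topology.

**Theorem 1** *Let $K$ be admissible and let $\mathcal M$ be as above.*

*(a) There is a dense $G_\delta$ set of probability measures on $\mathcal M$, each of which is universal, has no atoms and has full support.*

*(b) Given continuous $\Phi_1,\dots,\Phi_N$ and $\epsilon>0$, the measures $P$ with $\inf_\gamma\operatorname{err}_P(\gamma,\Phi_j)<\epsilon$ for all $j$ form an open dense set. In particular, every marginal is a weak limit of such measures with $C^\infty$ positive densities.*

**Corollary 2** *Let $P$ be universal and without atoms. Draw $x_1,\dots,x_l$ independently from $P$ and label them by a Borel function $g:\mathcal M\to\{\pm1\}$.*

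*(a) For every $g$ and almost every sample containing both classes, the infimum over $\gamma$ of the classification error of LapRLS is zero. Over all samples, the expectation of this infimum is at most $1/l$.*

*(b) For every learning rule, even one that knows $P$, the supremum over $g$ of the expected classification error is at least $1/2$.*

### 2.3 Marginal Unknown

Now take

$$E(f)=\mathbf f^TL\mathbf f=\sum_{i<j}W_{ij}(f(x_i)-f(x_j))^2 ,$$

with normalizing factors absorbed into $\gamma_I$. In a *$k$-nearest neighbor graph*, two points are joined if either is among the $k$ nearest neighbors of the other. The weights may be binary, or equal to $e^{-\|x_i-x_j\|^2/4t}$ for a fixed $t$.

**Theorem 3** *Let $K$ be admissible, $k\ge1$ and $\epsilon>0$. Let $X\subset\mathcal M$ be finite and let $\Phi_1,\dots,\Phi_N:X\to\ell^2$. There is a finite set $U\subset\mathcal M$ such that, with the $k$-nearest neighbor graph on $X\cup U$, for each $j$ some $\gamma$ gives $|d-d_{\Phi_j}|<\epsilon$ on $X\times X$.*

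To measure the effect of a given number of unlabeled points, fix $l$ labeled and $u$ unlabeled inputs. Let the labels be $y=\mu+\sigma\xi$, where $\mu\in\mathbb R^l$ is unknown, $\sigma$ is known and $\xi\sim N(0,I_l)$. Write $S_\gamma y$ for the fitted values of LapRLS at the labeled inputs. The *cost of tuning* is

$$\mathcal C=\inf_{\hat\mu}\ \sup_{\mu\in\mathbb R^l}\Big(\mathbb E\|\hat\mu-\mu\|^2-\inf_\gamma\mathbb E\|S_\gamma y-\mu\|^2\Big),$$

where $\hat\mu$ ranges over all estimators.

**Theorem 4** *(a) For all inputs, all positive semidefinite kernels and all graphs with nonnegative weights, $\mathcal C\le C\sigma^2\min\{l,\log(l+u+1)\}$, where $C$ is absolute.*

*(b) Let $K$ be admissible on $\mathbb R$ and let $k\ge1$. Suppose that $m=\min\{l,\lfloor\log u\rfloor\}$ exceeds a constant $m_0(k)$. Then there are $l+u$ distinct inputs on the line and vectors $\mu_1,\dots,\mu_N$ such that, with the $k$-nearest neighbor graph,*

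$$\max_j\inf_\gamma\mathbb E_{\mu_j}\|S_\gamma y-\mu_j\|^2\le3\sigma^2,\qquad \inf_{\hat\mu}\max_j\mathbb E_{\mu_j}\|\hat\mu-\mu_j\|^2\ge\frac{\sigma^2m}{256}.$$

*In particular $\mathcal C\ge\sigma^2m/512$.*

The two bounds have the same order when $u\ge l$. Part (b) also rules out any guarantee within a constant factor of the best parameter pair.

**Remark 1:** Both regularizers are needed. The ambient penalty alone gives multiples of one distance. With a graph penalty alone, $d^2$ is an effective resistance and so satisfies the triangle inequality. It cannot approximate even three features placed at $0,1,2$ on a line.

**Remark 2:** These are worst-case results. Genericity is meant in the sense of Baire, and a continuous positive density is never universal (Proposition 11). The unlabeled points in Theorems 3 and 4(b) are constructed rather than sampled, and their graphs are unions of small clusters. The parameter values used are extreme.

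## 3. Theoretical Underpinnings and Proofs

The construction takes place in a thin strip around a hypersurface through the data. A very small ambient penalty still forces $f$ to be nearly a polynomial of bounded degree across the strip. The intrinsic penalty prescribes critical points of that polynomial. We show that real critical points can be placed so as to encode any feature map.

### 3.1 Kernels and Polynomials

**Lemma 5** *Let $K$ be admissible.*

*(i) For every $p$, $\|f\|_{C^p(\mathbb R^D)}\le C_p\|f\|_K$.*

*(ii) Fix a ball $B$, a degree $p$ and an exponent $A>0$. For every $r\in(0,1)$ and every polynomial $g$ of degree at most $p$ with coefficients bounded by one, there is $f\in\mathcal H_K$ with*

$$\|f\|_K\le Cr^{-1/4},\qquad\|f-g\|_{C^1(B)}\le Cr^A .$$

*The constant does not depend on $r$ or $g$.*

**Proof** Up to a constant factor, $\|f\|_K^2=\int|\hat f|^2/\rho$. Part (i) follows from the Cauchy–Schwarz inequality and the moment assumption.

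For (ii), take a real Schwartz function $\chi_0$ with compactly supported Fourier transform and $\chi_0(0)=1$. Choose an integer $s\ge4A(p+D)$ and put $\chi=1-(1-\chi_0)^s$. This is again a Schwartz function with compactly supported Fourier transform, and $\chi-1$ vanishes to order $s$ at zero.

Let $h=cr^{1/(4p+4D)}$ and $f(x)=g(x)\chi(hx)$. For a small constant $c$, the support of $\hat f$ lies where $\rho$ is bounded below. Hence

$$\|f\|_K\le C\|f\|_{L^2}\le Ch^{-p-D/2}\le Cr^{-1/4}.$$

Also $\|f-g\|_{C^1(B)}\le Ch^s\le Cr^A$. ■

**Lemma 6** *Fix $\gamma$. If $|E_j(f)-E(f)|\le\delta_j\|f\|_K^2$ for all $f$, with $\delta_j\to0$, then the corresponding distances (2) converge uniformly on $\mathcal M\times\mathcal M$. In particular, $P\mapsto d_{P,\gamma}$ is continuous into $C(\mathcal M\times\mathcal M)$.*

**Proof** The distances are bounded and Lipschitz by Lemma 5(i). The inequality $|\Omega_j-\Omega|\le(\gamma_I\delta_j/\gamma_A)\Omega$ gives the first claim. The functions $\|\nabla_{\mathcal M}f\|^2$ with $\|f\|_K\le1$ are uniformly bounded and uniformly Lipschitz. Weak convergence of measures is uniform over such a class, which gives the second claim. ■

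Let $\Pi_{<R}$ denote the polynomials in one variable of degree less than $R$. The next proof uses the classical zero-counting argument for Angelesco systems (see Nikishin and Sorokin, 1991).

**Lemma 7** *Let $m\ge2$ and $R\ge1$. Let $w\not\equiv0$ be a polynomial that does not change sign within any interval $(i,i+1)$, $1\le i<m$. For any linear functionals $\Lambda_1,\dots,\Lambda_{m-1}$ on $\Pi_{<R}$, there is a polynomial $\pi$ of degree $(m-1)R$, all of whose zeros are simple and lie in these open intervals, such that*

$$\int_i^{i+1}w\pi q\,dz=\Lambda_i(q)\qquad(q\in\Pi_{<R},\ 1\le i<m).$$

**Proof** A nonzero solution $\pi$ of the homogeneous equations changes sign at least $R$ times in each interval. Otherwise some nonzero $q\in\Pi_{<R}$ would have the same sign changes there, and the integral would not vanish.

The $(m-1)R$ equations therefore have a unique solution $\pi_0$ of degree less than $(m-1)R$. The homogeneous equations have a solution $\pi_1$ of degree exactly $(m-1)R$, and it has $R$ simple zeros in each interval. For large $t$, the solution $\pi_0+t\pi_1$ also has $R$ simple zeros in each interval. ■

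**Lemma 8** *Let $\omega$ be a polynomial of degree $J$ with $J$ simple zeros in a compact interval $I$, and let $n=J+R$. Suppose $|F^{(n+1)}|\le\delta$ on $I$ and $|F'|\le\delta$ at the zeros of $\omega$. Then for some $q\in\Pi_{<R}$ we have $|F'-\omega q|\le C\delta$ on $I$, where $C=C(\omega,R,I)$.*

**Proof** By Taylor's theorem, $F'=T+O(\delta)$ on $I$ with $\deg T<n$. Write $T=\omega q+T_0$ with $\deg T_0<J$. The polynomial $T_0$ is $O(\delta)$ at $J$ fixed points, hence on all of $I$. ■

### 3.2 The Construction on a Manifold

**Lemma 9** *For distinct $x_1,\dots,x_m\in\mathcal M$ there are a polynomial $\zeta$ on $\mathbb R^D$ and a smooth path $\Gamma:[0,1]\to\mathcal M$ through all the $x_i$, along which $\zeta=0$ and $\nabla_{\mathcal M}\zeta\ne0$.*

**Proof** A small geodesic sphere is the regular zero set of a smooth function $\zeta_0$ on $\mathcal M$. It is connected because $\dim\mathcal M\ge2$. The diffeomorphisms of a connected manifold of dimension at least two act transitively on $m$-tuples of distinct points (Michor and Vizman, 1994). After composing with one, we may assume that $\zeta_0(x_i)=0$ for all $i$.

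Extend $\zeta_0$ smoothly to $\mathbb R^D$ and approximate it in $C^1$ near $\mathcal M$ by a polynomial. Subtract a Lagrange interpolant of the small values at the $x_i$, and call the result $\zeta$. If the approximation is close enough, zero is a regular value of $(1-t)\zeta_0+t\zeta$ on $\mathcal M$ for every $t\in[0,1]$. These compact zero sets are then diffeomorphic. Thus $\{\zeta=0\}\cap\mathcal M$ is a connected smooth hypersurface containing the $x_i$, and we choose $\Gamma$ inside it. ■

**Proposition 10** *Let $X=\{x_1,\dots,x_m\}\subset\mathcal M$ with $m\ge2$, let $P_0$ be a probability measure on $X$, and let $\Phi:X\to\ell^2$. For every $\beta\in(0,1)$ there are a probability measure $P_1$ on $\mathcal M$ and parameters $\gamma$ such that $P=(1-\beta)P_0+\beta P_1$ satisfies $|d_{P,\gamma}-d_\Phi|<\beta$ on $X\times X$.*

**Proof** We may assume that $\Phi$ takes values in $\mathbb R^R$ for some $R\ge1$. For $q\in\Pi_{<R}$ put $\bar q=(q(-1),\dots,q(-R))$. The map $q\mapsto\bar q$ is a bijection onto $\mathbb R^R$.

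Apply Lemma 7 with $w=\prod_{i=1}^m(z-i)$ and $\Lambda_i(q)=\langle\Phi(x_{i+1})-\Phi(x_i),\bar q\rangle$, and set $\omega=w\pi$. All zeros of $\omega$ are simple. They form a set $Z\subset[1,m]$ containing $1,\dots,m$, and

$$\int_j^i\omega q\,dz=\langle\Phi(x_i)-\Phi(x_j),\bar q\rangle\qquad(q\in\Pi_{<R}).\tag{4}$$

Put $n=\deg\omega+R$ and $I=[-R,m]$. Below, $r\to0$, and implied constants depend on neither $r$ nor $f$.

*Coordinates.* Take $\zeta$ and $\Gamma$ from Lemma 9, with $\Gamma(\tau_i)=x_i$. Choose a polynomial $\eta$ with $\eta(x_i)=i$, and put $\zeta_r=\zeta/r+\eta$. For small $r$, the vector field

$$Y_r=\frac{\nabla_{\mathcal M}(\zeta+r\eta)}{\|\nabla_{\mathcal M}(\zeta+r\eta)\|^2}$$

is defined on a fixed neighborhood of the path, and its derivatives of each order are bounded uniformly in $r$. Its flow increases $\zeta+r\eta$ at unit speed.

For $z\in I$, let $\Psi(\tau,z)$ be the point reached from $\Gamma(\tau)$ after flowing for time $r(z-\eta(\Gamma(\tau)))$. Then

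$$\zeta_r(\Psi(\tau,z))=z,\qquad\Psi(\tau_i,i)=x_i,\qquad\partial_\tau\Psi=O(1).$$

The transversal curve $c(z)=\Psi(0,z)$ satisfies $c'=rY_r(c)$. Hence

$$\|c'(z)\|\,\|\nabla_{\mathcal M}\zeta_r(c(z))\|=1,\qquad c^{(p)}=O(r^p)\quad(p\ge1).\tag{5}$$

*The marginal.* Define

$$\nu=\frac1r\sum_{i=1}^m\int_0^1\delta_{\Psi(\tau,i)}\,d\tau+\frac1r\sum_{z\in Z}\delta_{c(z)}+\sum_{a=1}^R\frac{\|c'(-a)\|^2}{\omega(-a)^2}\,\delta_{c(-a)}.\tag{6}$$

Its total mass $|\nu|$ is $O(1/r)$. Choose

$$P_1=\nu/|\nu|,\qquad\gamma_I=|\nu|/\beta,\qquad\gamma_A=r^{2n+1}.$$

Then $\gamma_IP$ is the sum of $\nu$ and a measure on $X$, and it has total mass $O(1/r)$.

*Upper bound on the distance.* Let $\Omega(f)\le1$ and $F=f\circ c$. Since $\|f\|_K\le r^{-n-1/2}$, Lemma 5(i), (5) and the chain rule give $F^{(n+1)}=O(r^{1/2})$ on $I$. The second term of (6) gives $F'=O(r^{3/2})$ on $Z$. By Lemma 8, there is $q\in\Pi_{<R}$ with

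$$F'=\omega q+O(r^{1/2})\quad\text{on }I.$$

The third term of (6) gives $\sum_aF'(-a)^2/\omega(-a)^2\le1$, so $\|\bar q\|\le1+O(r^{1/2})$. The first term, with the Cauchy–Schwarz inequality along $\Psi(\cdot,i)$, gives $f(x_i)=F(i)+O(r^{1/2})$. By (4),

$$f(x_i)-f(x_j)=\langle\Phi(x_i)-\Phi(x_j),\bar q\rangle+O(r^{1/2})\le d_\Phi(x_i,x_j)+O(r^{1/2}).$$

*Lower bound on the distance.* Fix $i,j$. Choose $q$ with $\|\bar q\|=1$ for which (4) equals $d_\Phi(x_i,x_j)$. Let $\varphi$ be an antiderivative of $\omega q$, and put $g_r=\varphi\circ\zeta_r$. Then

$$g_r(x_i)-g_r(x_j)=d_\Phi(x_i,x_j),\qquad\nabla_{\mathcal M}g_r=(\omega q)(\zeta_r)\,\nabla_{\mathcal M}\zeta_r .$$

This gradient vanishes wherever $\zeta_r\in Z$, which includes $X$ and the supports of the first two terms of (6). By (5),

$$\gamma_I\int\|\nabla_{\mathcal M}g_r\|^2dP=\sum_aq(-a)^2=1 .$$

The function $g_r$ is a polynomial of bounded degree with coefficients $O(r^{-n})$. Lemma 5(ii) with $A=n+1$ gives $f_r\in\mathcal H_K$ with $\|f_r\|_K=O(r^{-n-1/4})$ and $\|f_r-g_r\|_{C^1(\mathcal M)}=O(r)$. Therefore

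$$\gamma_A\|f_r\|_K^2=O(r^{1/2}),\qquad\gamma_I\int\|\nabla_{\mathcal M}(f_r-g_r)\|^2dP=O(r).$$

It follows that $\Omega(f_r)\to1$ and $f_r(x_i)-f_r(x_j)\to d_\Phi(x_i,x_j)$.

The two bounds show that $d_{P,\gamma}\to d_\Phi$ on $X\times X$. Take $r$ small enough. ■

### 3.3 Proofs for a Known Marginal

**Proof** *(Theorem 1)* For continuous $\Phi$, let $\mathcal U(\Phi,\epsilon)$ be the set of $P$ such that $\operatorname{err}_P(\gamma,\Phi)<\epsilon$ for some $\gamma$. It is open by Lemma 6.

Let $P_0$ be finitely supported. Proposition 10 gives a measure $P$ within total variation distance $\beta$ of $P_0$, with $\operatorname{err}_P(\gamma,\Phi)\le3\beta$. Finitely supported measures are dense, so $\mathcal U(\Phi,\epsilon)$ is dense. Taking a finite intersection proves (b), since smooth positive densities are also dense.

For (a), choose a uniformly dense sequence $\Phi_j$ in $C(\mathcal M,\ell^2)$. The probability measures on $\mathcal M$ form a compact metrizable space, so $\bigcap_{j,s\ge1}\mathcal U(\Phi_j,1/s)$ is a dense $G_\delta$ by Baire's theorem. Every Borel map into $\ell^2$ is a limit of continuous maps in $P$-probability. Hence every $P$ in this intersection is universal.

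Finally, remove the sets $\{P:P\text{ has an atom of mass}\ge1/s\}$ and $\{P:P(O)=0\}$, where $O$ runs over a countable base of nonempty open sets. Each is closed and contains no smooth positive density, so each is nowhere dense. ■

**Proof** *(Corollary 2)* Take the scalar feature $\Phi=l\cdot g$. Along some sequence of parameters, $d_{P,\gamma}\to d_\Phi$ almost everywhere. By (3), for almost every sample and almost every $x$, the predictions converge to

$$(1-\kappa)\bar y+\kappa g(x),\qquad\kappa=\frac{l^2(1-\bar y^2)}{1+l^2(1-\bar y^2)}.$$

If both classes occur then $\kappa>1/2$, so the limit has the sign of $g(x)$. The classification error therefore tends to zero.

If only one class occurs, LapRLS predicts that class everywhere. With $a=P(g=1)$, this case contributes $a^l(1-a)+(1-a)^la\le1/l$ to the expected error. This proves (a).

For (b), divide $\mathcal M$ into $T$ sets of equal mass and give them independent uniform signs. Every rule has average error at least $(1-l/T)/2$. Let $T\to\infty$. ■

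The restriction to finite lists in Theorem 1(b) cannot be dropped for positive densities.

**Proposition 11** *A marginal with a continuous positive density is not universal.*

**Proof** Let $g$ be the indicator of a small geodesic ball. If the marginal were universal, some sequence $d_s=d_{P,\gamma^{(s)}}$ would converge to $d_g$ almost everywhere. By Fubini's theorem, choose $x_0$ outside the ball and $x_1$ inside it such that $d_s(x_0,x_1)\to1$ and $d_s(x_i,\cdot)\to d_g(x_i,\cdot)$ almost everywhere for $i=0,1$. Let $f_s$ attain the supremum defining $d_s(x_1,x_0)$. Then $f_s-f_s(x_0)\to g$ almost everywhere.

If either parameter stayed bounded away from zero along a subsequence, the gradients $\nabla_{\mathcal M}f_s$ would be bounded in $L^2(\mathcal M)$ along it. The Poincaré inequality and compactness would then give $g\in H^1(\mathcal M)$, which is false. So both parameters tend to zero. Since $\mathcal H_K$ separates points, $d_s(x_0,x_1)\to\infty$, a contradiction. ■

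### 3.4 The Empirical Case

The following lemma holds on $\mathcal M$ and also on the real line.

**Lemma 12** *Let $X$ be finite, and let $E(f)=\sum_{s=1}^J(\partial_{e_s}f(p_s))^2$, where the $p_s\notin X$ are distinct and the $e_s$ are nonzero tangent vectors. Within distance $\delta^2$ of each point of $X$, place a fixed number of distinct points, at least $k+1$. One can add $k+1$ points near each $p_s$ so that the $k$-nearest neighbor graph on all the placed points satisfies*

$$|\delta^{-2}\mathbf f^TL\mathbf f-E(f)|\le o(1)\|f\|_K^2\qquad(\delta\to0),$$

*uniformly in $f$.*

**Proof** Let $Q=\sum_{0\le a<b\le k}(b-a)^2$. Take a smooth curve $c_s$ with $c_s(0)=p_s$ and $c_s'(0)=e_s/\sqrt Q$, and add the points $c_s(a\delta)$, $0\le a\le k$.

For small $\delta$ no edge joins different clusters. The cluster at $p_s$ is a clique with weights $1+o(1)$. By Lemma 5(i) and Taylor's theorem, it contributes $\delta^2(\partial_{e_s}f(p_s))^2+o(\delta^2)\|f\|_K^2$. The clusters at $X$ contribute $O(\delta^4)\|f\|_K^2$. ■

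**Proof** *(Theorem 3)* For each $j$, consider the set of $P$ for which some $\gamma$ gives $|d_{P,\gamma}-d_{\Phi_j}|<\epsilon$ on $X\times X$. It is open by Lemma 6. It is dense by Proposition 10, applied to the union of $X$ with the support of a finitely supported $P_0$, with $\Phi_j$ extended arbitrarily.

The intersection of these $N$ sets therefore contains a finitely supported measure. Its intrinsic penalty is a finite sum of squared directional derivatives. Move the base points and tangent vectors slightly, so that the base points are distinct and lie outside $X$. Then apply Lemma 12, including each $x\in X$ in its own cluster, and multiply each $\gamma_I$ by $\delta^{-2}$.

Both steps change the penalties by arbitrarily small multiples of $\|f\|_K^2$. Only $N$ parameter pairs are involved, so the strict inequalities persist by Lemma 6. ■

## 4. Model Selection

### 4.1 The Lower Bound

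Theorem 3 gives no control on the number of unlabeled points. To obtain such control we let all the targets share one nested list of critical points.

**Proof** *(Theorem 4(b))* A Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of $\{\pm1\}^m$. We can therefore choose $N=\lceil e^{m/8}\rceil$ sign vectors $v_1,\dots,v_N$ at pairwise distance at least $m/4$.

Divide the labeled indices into $m$ blocks, each of size at least $l/(2m)$. Identify vectors in $\mathbb R^m$ with vectors in $\mathbb R^l$ that are constant on blocks. Put $\mu_j=av_j$, where $a^2=\sigma^2m/(16l)$.

*No estimator is accurate.* The divergence of $N(\mu_j,\sigma^2I)$ from $N(0,\sigma^2I)$ is $m/32$. By Fano's inequality (see Tsybakov, 2009), every test for $j$ has average error at least

$$1-\frac{m/32+\log2}{m/8}\ge\frac12\qquad(m\ge23).$$

Also $\|\mu_j-\mu_{j'}\|^2\ge\sigma^2m/32$ for $j\ne j'$. Rounding an estimator to the nearest $\mu_j$ shows that its largest risk is at least $\frac12\cdot\frac14\cdot\sigma^2m/32=\sigma^2m/256$.

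*Nested critical points.* Apply Lemma 7 successively, with $R=1$ and $w=(\pi_1\cdots\pi_{j-1})^2$, to obtain polynomials $\pi_j$ such that $\omega_j=(\pi_1\cdots\pi_{j-1})^2\pi_j$ satisfies

$$\int_i^{i+1}\omega_j\,dz=v_j(i+1)-v_j(i)\qquad(1\le i<m).$$

The degree of $\omega_j$ is $J_j=(2j-1)(m-1)$, and $\omega_{j-1}$ divides $\omega_j$. Hence a single list $z_1,\dots,z_{J_N}\in(1,m)$ gives $\omega_j=c_j\prod_{s\le J_j}(z-z_s)$ for every $j$.

Perturb the $z_s$ so that they are distinct and are not integers, and redefine the $\omega_j$ by this product. Let $\varphi_j(z)=v_j(1)+\int_1^z\omega_j$. Let $V_j\subset\mathbb R^l$ be spanned by $\mathbf 1$ and $(\varphi_j(i))_{i\le m}$, and let $H_j$ be the orthogonal projection onto $V_j$. If the perturbation is small enough, then

$$\mathbb E_{\mu_j}\|H_jy-\mu_j\|^2\le2\sigma^2+\operatorname{dist}(\mu_j,V_j)^2<3\sigma^2.\tag{7}$$

*Each projection is a limit of LapRLS.* Place block $i$ at the point $ri$. Write $F(z)=f(rz)$ and use the intrinsic penalty

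$$E(f)=\sum_{s=1}^{J_N}r^sF'(z_s)^2 ,$$

which does not depend on $j$. For a given $j$, set

$$n=J_j+1,\qquad\gamma_A=r^{2n+1},\qquad\gamma_I=r^{1/2-n}.$$

If $\Omega(f)\le1$, then $F^{(n+1)}=O(r^{1/2})$ on $[1,m]$, and $F'(z_s)=O(r^{1/4})$ for $s\le J_j$. By Lemma 8 with $R=1$, the labeled values of $f+b$ lie within $O(r^{1/4})$ of $V_j$.

Conversely, the polynomial $g_r(x)=\varphi_j(x/r)$ satisfies

$$\gamma_IE(g_r)=\sum_{s\ge n}r^{s+1/2-n}\omega_j(z_s)^2=O(r^{1/2}).$$

Lemma 5(ii) with $A=2n$ gives $f_r$ with $\|f_r\|_K=O(r^{-n-1/4})$ and $\|f_r-g_r\|_{C^1[-1,1]}=O(r^n)$. Thus $\Omega(f_r)\to0$ and $f_r(ri)\to\varphi_j(i)$.

Fix $y$. The minimizer of (1) has $\Omega(f)\le\|y\|^2/l$, so $\operatorname{dist}(S_\gamma y,V_j)\to0$. Comparison with a multiple of $f_r$ plus a constant gives $\|y-S_\gamma y\|^2\le\|y-H_jy\|^2+o(1)$. These two facts imply $S_\gamma\to H_j$. Fix $r$ so small that, for every $j$, the corresponding $S_\gamma$ has risk below $3\sigma^2$ at $\mu_j$, as (7) allows.

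*Passing to a graph.* Apply Lemma 12 with $X=\{r,\dots,rm\}$ and $p_s=rz_s$. The cluster at $ri$ consists of block $i$ and $k$ unlabeled points. Multiply each $\gamma_I$ by $\delta^{-2}$.

As $\delta\to0$, the penalties and the labeled evaluation functionals converge in norm. The quadratic problem (1) is coercive on $\mathcal H_K\times\mathbb R$, so its solution operators converge too. The $N$ risk bounds therefore persist for small $\delta$.

The number of unlabeled points used is

$$(k+1)J_N+km\le2(k+1)Nm\le e^m\le u$$

for $m\ge m_0(k)$. Any remaining points are included in the cluster at $r$. Taking $m_0\ge1536$ gives the stated bound on $\mathcal C$. ■

### 4.2 A Matching Estimator

We use $Q$-aggregation (Dai et al., 2014; Bellec, 2018). Inequality (8) below is due to Bellec. We include its derivation because our family is infinite.

**Proof** *(Theorem 4(a))* Rescale so that $\sigma=1$, and in this proof let $n=l+u+1$. By the representer theorem, we may write the vector of values of $f$ as $K^{1/2}w$ and its squared norm as $\|w\|^2$, where $K$ now denotes the Gram matrix. The normal equations for $(w,b)$ have a positive definite $n\times n$ matrix that is affine in $\gamma$. It follows that $S_\gamma$ is symmetric with $0\preceq S_\gamma\preceq I$. Its entries are ratios of polynomials in $\gamma$ of degree at most $n$, with a common positive denominator.

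*The estimator.* Let $\lambda$ minimize

$$\tfrac12\Big\|y-\int Sy\,d\lambda(S)\Big\|^2+\int\Big(\tfrac12\|y-Sy\|^2+2\operatorname{tr}S\Big)d\lambda(S)$$

over probability measures on the compact closure of $\{S_\gamma\}$. Put $\hat\mu=\int Sy\,d\lambda$. This vector is unique by strict convexity, and hence continuous in $y$.

Fix $S_0$ in the family. The derivative of the objective at $\lambda$ in the direction of the point mass at $S_0$ is nonnegative. Expanding the squares, this says that

$$\|y-\hat\mu\|^2-\|y-S_0y\|^2\le-\int\Big(2\operatorname{tr}(S-S_0)+\tfrac12\|(S-S_0)y\|^2\Big)d\lambda .$$

Substituting $y=\mu+\xi$ gives

$$\|\hat\mu-\mu\|^2-\|S_0y-\mu\|^2\le\sup_\gamma Z(S_\gamma-S_0),\tag{8}$$

where $Z(B)=2\langle\xi,By\rangle-2\operatorname{tr}B-\tfrac12\|By\|^2$. We always have $Z(B)\le2\|\xi\|^2+2l$, so $\mathcal C\le4l$.

*A single matrix.* Let $B$ be symmetric with $\|B\|\le1$. In its eigenbasis, $Z(B)$ is a sum of independent terms

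$$(2\alpha-\alpha^2/2)\xi_i^2+(2-\alpha)h\xi_i-h^2/2-2\alpha ,$$

where $\alpha$ is an eigenvalue and $h$ is the corresponding coordinate of $B\mu$. With $\kappa=1-\alpha/4+\alpha^2/16$, the moment generating function of this term at $1/16$ equals

$$\kappa^{-1/2}e^{-\alpha/8}\exp\Big(\frac{h^2}{32}\Big[\frac{(2-\alpha)^2}{16\kappa}-1\Big]\Big).$$

This is at most one, since $\kappa\ge e^{-\alpha/4}$ and $(2-\alpha)^2\le9\le16\kappa$. Thus $\mathbb Ee^{Z(B)/16}\le1$, and the expected maximum of $Z$ over $T$ fixed matrices is at most $16\log T$.

*Reduction to finitely many matrices.* The event $\|\xi\|>n$ contributes at most $4\mathbb E\|\xi\|^4/n^2\le4$ to the expected supremum in (8). Suppose that $\|\xi\|\le n$. If $\|B\mu\|>7n$, then $\|By\|>6n$ and $Z(B)<0=Z(0)$, so these matrices may be discarded.

Group the remaining matrices $B=S_\gamma-S_0$ by rounding all entries of $B$ and $B\mu$ down to multiples of $n^{-3}$. For $B,B'$ in one group, $\|(B-B')y\|\le2/n$ and $\|By\|,\|B'y\|\le8n$. Hence $|Z(B)-Z(B')|\le22$.

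The group of $B$ is determined by the signs of $O(n^6)$ polynomials in $\gamma$, each of degree at most $n$. Any $s$ polynomials of degree at most $n$ in two real variables realize $O((sn)^2)$ sign vectors (Warren, 1968; Pollack and Roy, 1993). So there are $O(n^{14})$ groups, and they do not depend on $\xi$.

Choose one representative from each group, with $B=0$ among them. The expectation of the right side of (8) is then at most $26+16\log(Cn^{14})$, uniformly in $\mu$ and $S_0$. ■

### 4.3 Related Work and Connections to Other Results

**Data-dependent kernels** (Sindhwani et al., 2005; Mey et al., 2019): The first paper identifies the kernel associated with $\Omega$. The second bounds the complexity of function classes constrained by a manifold penalty. Our results concern the set of kernels obtained as both parameters vary.

**Closures of energies** (Camar-Eddine and Seppecher, 2002, 2003): In three dimensions, limits of scalar diffusion energies are Dirichlet forms, whereas limits of elastic energies include all nonnegative lower semicontinuous quadratic forms that vanish on rigid motions. The idea of connecting distant points by thin conductors, as in the first term of (6), comes from this literature. There the medium varies along the approximating sequence. In Theorem 1(a), one marginal serves for all targets, and the ambient norm removes the restriction to Dirichlet forms. The use of Baire's theorem is standard in the theory of universal families (Grosse-Erdmann, 1999).

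**Flat limits** (Driscoll and Fornberg, 2002; Barthelmé et al., 2023): These papers show that smooth kernel methods behave like polynomial methods on very small regions. We use that effect across a thin strip, with the data points and bandwidth fixed.

**Ordered smoothers** (Kneip, 1994; Bellec and Yang, 2020): If $\gamma_I/\gamma_A$ is fixed, the matrices $S_\gamma$ are ordered linear smoothers. Bellec and Yang show that tuning over any finite grid then costs $O(\sigma^2)$, and that tuning over $q$ such families costs $O(\sigma^2(1+\log q))$. Theorem 4 determines the worst-case cost when the ratio is also free. It grows with $u$, although the noisy observation remains in $\mathbb R^l$.

**Tuning graph algorithms** (Balcan and Sharma, 2021; Du et al., 2025): This work learns parameters from many independent problem instances. Du et al. obtain pseudo-dimension $\Theta(\log(l+u))$ for several one-parameter label propagation families. The count of sign vectors in Section 4.2 is in the same spirit as their upper bounds. Our lower bound concerns a single instance with noisy labels, where tuning one Tikhonov parameter has bounded cost.

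## 5. Conclusions and Further Directions

For an admissible kernel and a generic marginal on a closed connected manifold of dimension at least two, the list of limiting cases in BNS extends to every kernel machine with an offset. With finitely many unlabeled points, the same mechanism determines the worst-case cost of model selection. Several questions remain.

**1. Densities:** Continuous positive densities are not universal. We do not know whether some absolutely continuous marginal is universal for the Gaussian kernel.

**2. Curves:** Lemma 9 requires dimension at least two. Theorem 4(b) shows that part of the phenomenon occurs on a line, but we have not proved universality there.

**3. Regular samples:** It remains to determine the cost of tuning when the unlabeled points are sampled from a fixed smooth density, and when the normalized Laplacian is used.

## References

M.-F. Balcan and D. Sharma. Data driven semi-supervised learning. *NeurIPS*, 2021.

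S. Barthelmé, P.-O. Amblard, N. Tremblay, and K. Usevich. Gaussian process regression in the flat limit. *Annals of Statistics*, 51, 2023.

M. Belkin, P. Niyogi, and V. Sindhwani. Manifold regularization: A geometric framework for learning from labeled and unlabeled examples. *Journal of Machine Learning Research*, 7, 2006.

P. C. Bellec. Optimal bounds for aggregation of affine estimators. *Annals of Statistics*, 46, 2018.

P. C. Bellec and D. Yang. The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. *ICML*, 2020. arXiv:1905.12517.

M. Camar-Eddine and P. Seppecher. Closure of the set of diffusion functionals with respect to the Mosco-convergence. *Mathematical Models and Methods in Applied Sciences*, 12, 2002.

M. Camar-Eddine and P. Seppecher. Determination of the closure of the set of elasticity functionals. *Archive for Rational Mechanics and Analysis*, 170, 2003.

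D. Dai, P. Rigollet, L. Xia, and T. Zhang. Aggregation of affine estimators. *Electronic Journal of Statistics*, 8, 2014.

T. A. Driscoll and B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Computers and Mathematics with Applications*, 43, 2002.

A. Y. Du, E. Huang, and D. Sharma. Tuning algorithmic and architectural hyperparameters in graph-based semi-supervised learning with provable guarantees. arXiv:2502.12937, 2025.

K.-G. Grosse-Erdmann. Universal families and hypercyclic operators. *Bulletin of the American Mathematical Society*, 36, 1999.

A. Kneip. Ordered linear smoothers. *Annals of Statistics*, 22, 1994.

A. Mey, T. Viering, and M. Loog. A distribution dependent and independent complexity analysis of manifold regularization. arXiv:1906.06100, 2019.

P. W. Michor and C. Vizman. $n$-transitivity of certain diffeomorphism groups. *Acta Mathematica Universitatis Comenianae*, 63, 1994.

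E. M. Nikishin and V. N. Sorokin. *Rational Approximations and Orthogonality*. American Mathematical Society, 1991.

R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences, Série I*, 316, 1993.

V. Sindhwani, P. Niyogi, and M. Belkin. Beyond the point cloud: from transductive to semi-supervised learning. *ICML*, 2005.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 1968.
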